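# Exact rates of approximation for the $L_2$-statistic based on the concave majorant of the Uniform empirical distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f_n$ be the slope of the least concave majorant of the Uniform empirical distribution function, and let $X_n=n\int_0^1(\hat f_n-1)^2$. The law of $X_n$ is approximated by a chi-bar-square law convolved with an explicit signed measure that does not depend on $n$. The largest error over Borel sets is asymptotic to $(\log n)/(3n\sqrt{2\pi e})$. For the normal approximation of Groeneboom and Pyke, the largest error in the distribution function is asymptotic to $(\log\log n)/\sqrt{24\pi\log n}$. A change of centering reduces this to order $(\log n)^{-1/2}$, and no normal approximation achieves a smaller order. For the 2-sample statistic under the null hypothesis, a Berry–Esseen bound is obtained with no restriction on the ratio of the sample sizes.

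*AMS subject classifications.* Primary 62E20; secondary 60F05, 62G10.

*Key words and phrases.* Concave majorant, Grenander estimator, total variation, random permutations, two-sample rank statistics.

## 1. Introduction

Grenander (1956) identified the maximum likelihood estimate of a decreasing density as the slope $\hat f_n$ of the least concave majorant of the empirical distribution function. For a Uniform $(0,1)$ sample of size $n$, consider

$$X_n=n\int_0^1(\hat f_n(t)-1)^2\,dt .$$

This statistic occurs in the method of Scholz (1983) for combining $p$-values, and its 2-sample counterpart is a rank statistic of Behnen (1975). Groeneboom and Pyke (1983, Theorem 3.1) proved that

$$Z_n:=(X_n-\log n)/(3\log n)^{1/2}\to_L N(0,1).\tag{1.1}$$

They obtained the same limit for Behnen's statistic when the two sample sizes are of the same order. They also observed that the convergence is very slow.

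Groeneboom (1983) gave another proof of (1.1), based on Brownian motion. Mukherjee and Sen (2019) extended (1.1) to $\int h(\hat f_n)$ for $h\in C^4[0,\infty)$ with $h''(1)\ne0$. Groeneboom (2021) treated a class of analytic $h$ that includes the entropy, and corrected a lemma in the original proof. These are limit theorems without error terms, and we know of no published rate of convergence in (1.1).

The main result of this paper, Theorem 3.1, replaces the normal law by an approximation whose error is almost of order $1/n$. With $\beta_n$ a chi-bar-square law and $\rho$ a fixed signed measure, both defined in (2.10),

$$\sup_B\big|P[X_n\in B]-(\rho*\beta_n)(B)\big|\sim\frac{\log n}{3n\sqrt{2\pi e}},$$

where $B$ ranges over the Borel sets. In Section 4 we deduce the exact rate in (1.1). It is slower than $(\log n)^{-1/2}$ by a factor of order $\log\log n$, because a segment of the majorant that spans a single observation contributes a term with infinite mean. In Section 5 we prove a Berry–Esseen bound for the null distribution of Behnen's statistic that depends only on the smaller sample size.

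Section 2 starts from the representation of Groeneboom and Pyke, which rests on a lemma of Spitzer (1956). Correcting a reference law by a fixed factor is an idea from mod-Poisson approximation; see Hwang (1999) and Barbour, Kowalski and Nikeghbali (2014). The generating function arguments in Lemmas 3.1 and 5.2 are of the kind used for sums over cycles of random permutations by Manstavičius (1998) and Nikeghbali and Zeindler (2013). The additional difficulty here is that the summands remain dependent when the cycles are given. Most of Section 3 is concerned with removing this dependence in total variation.

## 2. The representation and the approximating measure

We use the following consequence of Theorem 1 of Abramson and Pitman (2011), in which ties are allowed.

**LEMMA 2.1.** *Let $Y_1,\dots,Y_n$ be exchangeable, and let $J=(J_1,\dots,J_K)$ be the cycle lengths of an independent uniform random permutation of $n$ objects. Cut the sequence into consecutive blocks of these lengths, with sums $D_1,\dots,D_K$. The polygon formed by arranging the vectors $(J_i,D_i)$ in order of increasing slope has the law of the convex minorant of the partial sums of $Y_1,\dots,Y_n$.*

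Apply this to the first $n$ Uniform spacings, interchange the axes, and write $D_0$ for the last spacing. The result is the representation of Groeneboom and Pyke,

$$X_n=_L\sum_{i=1}^K\frac{J_i^2}{nD_i}-n,\qquad (D_0,\dots,D_K)\mid J\ \sim\ \text{Dirichlet}(1,J_1,\dots,J_K).\tag{2.1}$$

From now on $X_n$ denotes this sum.

We need some standard facts about the counts $Q_j=\#\{i:J_i=j\}$; see Arratia, Barbour and Tavaré (2003, Chapter 1). The number $K$ is distributed as a sum of independent Bernoulli$(1/j)$ variables, $1\le j\le n$. The joint factorial moments of the $Q_j$ are at most those of independent Poisson$(1/j)$ variables, and

$$EQ_j=1/j\quad(j\le n),\qquad E\prod_j c_j^{Q_j}\le\exp\sum_j(c_j-1)/j\quad(c_j\ge1).\tag{2.2}$$

For commuting $u_j$, Cauchy's formula gives the formal identity

$$\sum_{n\ge0}z^nE\prod_iu_{J_i}=\exp\sum_{j\ge1}u_jz^j/j.\tag{2.3}$$

**NOTATION.** Put $\ell=\log n$. The letters $C,c$ denote positive absolute constants. Products, powers and exponentials of measures refer to convolution, with unit $1=\delta_0$. The total variation norm is $\|\nu\|$, and $O$- and $o$-terms for measures refer to this norm. We write $x^k\cdot\nu$ for the measure $x^k\nu(dx)$, $\partial$ for the distributional derivative, and $\mathcal S\nu=-\partial(x\cdot\nu)$.

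Let $\nu^{[u]}$ be the image of $\nu$ under $x\mapsto e^ux$. Its derivative in $u$ is $(\mathcal S\nu)^{[u]}$. Taylor's formula therefore gives

$$\|(\delta_y-1)\nu\|\le|y|\,\|\partial\nu\|,\qquad \Big\|\nu^{[u]}-\sum_{i<k}\frac{u^i}{i!}\mathcal S^i\nu\Big\|\le\frac{|u|^k}{k!}\|\mathcal S^k\nu\|.\tag{2.4}$$

The operator $\mathcal S$ obeys the product rule for convolutions. Also, $\mathcal S^k\nu$ is a linear combination of the $\partial^i(x^i\cdot\nu)$ with $i\le k$. In particular, $\mathcal S^2\nu=\partial^2(x^2\cdot\nu)+\mathcal S\nu$.

Let $\kappa$ be the chi-square law with one degree of freedom, so that $\kappa^k$ has $k$ degrees of freedom. Then

$$\kappa^2+2\partial\kappa^2=1,\qquad\|\partial\kappa^2\|=1,\qquad\|\partial^i\kappa^k\|\le Ck^{-i/2}\quad(i\le3,\ k\ge2i).\tag{2.5}$$

For the last bound, split $\kappa^k$ into $i$ nearly equal factors. Each has a unimodal density bounded by $Ck^{-1/2}$.

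Let $\omega$ be the Exp(1) law. A comparison of Laplace transforms shows that

$$\omega=\eta\kappa,\qquad\text{where }\eta:=(2-\omega)\kappa\text{ has total mass }1\text{ and }\|\eta\|\le3.\tag{2.6}$$

The last spacing will contribute a factor $\omega$, and (2.6) will then allow us to divide by $\kappa$.

Let $G_j$ be a Gamma$(j,1)$ variable, and let $\mu_j$ be the law of $(G_j-j)^2/G_j$.

**LEMMA 2.2.** *For $d\ge0$, the law $\mu$ of $(G_j-j-d)^2/G_j$ satisfies $\|\mu-\kappa\|\le(1+d)^2/j$. In particular,*

$$\|\mu_j-\kappa\|\le1/j.\tag{2.7}$$

**PROOF.** Put $q=j+d$, $G_j=qe^v$ and $r=2q^{1/2}\sinh(v/2)$, so that $\mu$ is the law of $r^2$. The density of $v$ is $q^j\exp(jv-qe^v)/\Gamma(j)$, and $qe^v=q+r^2/2+q\sinh v$. Adding the contributions of $\pm r$ gives

$$\frac{d\mu}{d\kappa}(r^2)=\frac{\sqrt{2\pi}\,q^{j-1/2}e^{-q}}{\Gamma(j)}\cdot\frac{\cosh(q\sinh v-jv)}{(1+r^2/(4q))^{1/2}}.$$

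By Stirling's inequality and $\cosh\ge1$, the logarithm of this ratio is at least

$$-j^{-1}\{1/12+(d+d^2)/2+r^2/8\}.$$

Hence $\|\mu-\kappa\|=2\int(1-d\mu/d\kappa)^+d\kappa\le(5/12+d+d^2)/j$. □

The law $\mu_j$ has finite moments of all orders less than $j$, and its mean is $j/(j-1)$ for $j\ge2$. For $j\ge5$,

$$\int x^4d\mu_j=\frac{\Gamma(j-4)}{\Gamma(j)}E(G_{j-4}-j)^8\le C.\tag{2.8}$$

By (2.7) and the Cauchy–Schwarz inequality,

$$\int(1+x)^2\,d|\mu_j-\kappa|\le Cj^{-1/2}\qquad(j\ge5).\tag{2.9}$$

The approximating measure is $\rho\beta_n$, where

$$\beta_n=\prod_{j=2}^n\Big(1+\frac{\kappa-1}j\Big)=E\kappa^{K-1},\qquad\rho=\omega\exp\Big\{\sum_{j=1}^\infty\frac{\mu_j-\kappa}j\Big\}.\tag{2.10}$$

Here $\beta_n$ is the chi-bar-square law for a simple order with equal weights (Barlow et al., 1972). The series converges in norm by (2.7), so $\rho$ is a finite signed measure on $[0,\infty)$ of total mass 1.

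## 3. The one-sample approximation theorem

We first treat the model in which the segments contribute independently, given $J$.

**LEMMA 3.1.** $\ \eta\,E\prod_i\mu_{J_i}=\rho\beta_n+O(\ell^{1/2}/n)$.

**PROOF.** Define $g_k$ by $\sum_k g_kz^k=\exp\sum_j(\mu_j-\kappa)z^j/j$. Put $\pi_0=1$ and $\pi_k=\kappa\beta_k$ for $k\ge1$. By (2.3),

$$E\prod_i\mu_{J_i}=\sum_{k\le n}g_k\pi_{n-k}.$$

The $p$-fold convolution of the sequence $(1+k)^{-2}$ is at most $C^p(1+k)^{-2}$. So (2.7) and the exponential series give $\|g_k\|\le C(1+k)^{-2}$.

By (2.4) and (2.5), $\|(\kappa-1)\kappa^i\|\le C(1+i)^{-1/2}$. By Chebyshev's inequality, the mixture $\pi_{k-1}$ gives weight $O(1/\log k)$ to the powers $\kappa^i$ with $i<\frac12\log k$. Thus

$$\|\pi_k-\pi_{k-1}\|=k^{-1}\|(\kappa-1)\pi_{k-1}\|\le Ck^{-1}(\log k)^{-1/2}\qquad(k\ge2).$$

It follows that

$$\Big\|\sum_{k\le n}g_k\pi_{n-k}-\pi_n\sum_{k\ge0}g_k\Big\|\le\sum_{k\le n/2}\frac{Ck\|g_k\|}{n\ell^{1/2}}+2\sum_{k>n/2}\|g_k\|=O(\ell^{1/2}/n).$$

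Multiply by $\eta$ and use (2.6). □

We now condition on $J$. Call segment $i$ *short* if $J_i\le4$, and *long* otherwise. Let $a$ be the sum of the short $J_i$, and put $b=n-a$. Let $\Pi_0$ and $\Pi_1$ be the products of the $\mu_{J_i}$ over the short and the long segments respectively. Until the proof of Theorem 3.1, assume that $n$ is large and $a\le n/2$.

Let $D_i^\circ$ be the widths of the long segments, normalized to have sum 1, and let $\xi$ be the conditional law of

$$X^\circ=\sum_{\rm long}J_i^2/(bD_i^\circ)-b\ \ge0.$$

We relate $\xi$ to $X_n$ and to $\Pi_1$ by random affine maps. A random map $x\mapsto H+Rx$ acts on measures by $\nu\mapsto E[\delta_H\nu^{[\log R]}]$, and does not increase the norm. A measure is identified with the operator of convolution by it.

For the first relation, put $y_i=nD_i$ for the short segments and $y=\sum y_i$. Let $\varepsilon$ be an independent Exp(1) variable, so that $e^{-\varepsilon/b}$ is Beta$(b,1)$. Define

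$$W_1:x\mapsto e^{\varepsilon/b}(x+b)-b,\qquad W_2:x\mapsto\sum_{\rm short}\frac{(y_i-J_i)^2}{y_i}+\frac{(y-a)^2}{n-y}+\frac{b}{n-y}\,x.$$

The map $W_1$ restores the last spacing, and $W_2$ restores the short segments. By (2.1) and the independence properties of the Dirichlet law,

$$\mathcal L(X_n\mid J)=W\xi,\qquad W:=W_2W_1.\tag{3.1}$$

For the second relation, let $S$ be an independent Gamma$(b,1)$ variable. The $SD_i^\circ$ are independent Gamma$(J_i,1)$ variables, and

$$\sum_{\rm long}\frac{(SD_i^\circ-J_i)^2}{SD_i^\circ}=\frac bSX^\circ+\frac{(S-b)^2}S.$$

With $A:x\mapsto(b/S)x+(S-b)^2/S$, this yields

$$\Pi_1=A\xi,\qquad\int x^4d\xi\le\int x^4d\Pi_1\le CK^4.\tag{3.2}$$

The inequalities use $E(b/S)^4\ge1$ and (2.8).

**LEMMA 3.2.** *For $x\ge0$, and for measures $\nu$ on $[0,\infty)$,*

$$\|(W-\omega\Pi_0)\delta_x\|\le\frac{C(1+a)^2}{n}(1+x),\qquad\|(W-\omega\Pi_0)\nu\|\le\frac{C(1+a)^2}{n}(\|\nu\|+\|\mathcal S\nu\|).$$

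**PROOF.** The density of $W_1\delta_x$ at $x+z$, $z>0$, is

$$\frac b{b+x}\Big(1+\frac z{b+x}\Big)^{-b-1}\ge\frac b{b+x}e^{-z(b+1)/b}.$$

The right side is also at most $e^{-z}$. Integrating it gives $\|(W_1-\omega)\delta_x\|\le2(1+x)/b$. The case $x=0$ and (2.4) then give $\|(W_1-\omega)\nu\|\le(2\|\nu\|+\|\mathcal S\nu\|)/b$.

The density of $(y_i)$ relative to independent Gamma$(J_i,1)$ variables is

$$\frac{n!}{b!\,n^a}(1-y/n)_+^b\,e^y\ge1-\frac{a^2+y^2}n.$$

So the law of $\sum(y_i-J_i)^2/y_i$ is within $C(1+a)^2/n$ of $\Pi_0$. Since $y/n$ is Beta$(a,b+1)$ when $a>0$,

$$E\frac{(y-a)^2}{n-y}=\frac a{n+1},\qquad E\Big|\log\frac b{n-y}\Big|\le\frac{2a}b.$$

Thus (2.4) gives, for any measure $\nu'$,

$$\|(W_2-\Pi_0)\nu'\|\le C(1+a)^2n^{-1}(\|\nu'\|+\|\partial\nu'\|+\|\mathcal S\nu'\|).$$

Now write $W-\omega\Pi_0=W_2(W_1-\omega)+(W_2-\Pi_0)\omega$. Both assertions follow from

$$\|\partial\omega\|=2,\qquad \|\mathcal S(\omega\delta_x)\|\le2(1+x),\qquad \mathcal S(\omega\nu)=(\mathcal S\omega)\nu+\omega\mathcal S\nu.\qquad\square$$

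**LEMMA 3.3.** *For $x\ge0$,*

$$\|\kappa(A-\kappa)\delta_x\|\le2(1+x)^2/b.\tag{3.3}$$

*Whenever the right side below is finite,*

$$\Big\|(A-\kappa)\nu-\frac{\mathcal S^2\nu}{2b}\Big\|\le\frac Cb\Big(\|\nu\|+\|\mathcal S\nu\|+\|\partial\mathcal S^2\nu\|+\frac{\|\mathcal S^2\nu\|}b+\frac{\|\mathcal S^3\nu\|}{b^{1/2}}\Big).\tag{3.4}$$

**PROOF.** Define $d\in[0,x/2]$ by $x=2d+d^2/b$. Then

$$(b/S)x+(S-b)^2/S=2d+(S-b-d)^2/S.$$

Lemma 2.2 gives $\|A\delta_x-\kappa\delta_{2d}\|\le(1+d)^2/b$. By (2.4) and (2.5), $\|\kappa^2(\delta_{2d}-\delta_x)\|\le d^2/b$. This proves (3.3).

Next write $S=be^v$ and $V=(S-b)^2/S=2b(\cosh v-1)$, so that $V$ has law $\mu_b$. We have

$$bv^2\le V\le bv^2+bv^4e^{|v|},\qquad e^{|v|}\le2+V.$$

Together with (2.8) and $EV=b/(b-1)$, these imply

$$E|v|^3\le Cb^{-3/2},\quad E[v^4e^{|v|}]\le Cb^{-2},\quad bEv^2=1+O(1/b),\quad bE[v^2V]\le C.$$

By (2.4),

$$A\nu=\mu_b\nu-E[v\delta_V]\,\mathcal S\nu+\tfrac12E[v^2\delta_V]\,\mathcal S^2\nu+O(b^{-3/2}\|\mathcal S^3\nu\|).$$

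The first term is within $\|\nu\|/b$ of $\kappa\nu$. For the second, note that $V$ is even in $v$, while the density of $v$ is an even function times $\exp\{-b(\sinh v-v)\}$. Conditioning on $|v|$ gives

$$\|E[v\delta_V]\|\le E\big[|v|\tanh(b|\sinh v-v|)\big]\le bE[v^4e^{|v|}]\le C/b.$$

For the third term, (2.4) gives

$$\|(bE[v^2\delta_V]-1)\mathcal S^2\nu\|\le|bEv^2-1|\,\|\mathcal S^2\nu\|+bE[v^2V]\,\|\partial\mathcal S^2\nu\|.$$

These estimates prove (3.4). □

To apply (3.4) we need a smooth substitute for $\xi$. Let $h+1$ be the number of $J_i$ that exceed $n^{1/2}$, and put

$$\mathcal G=[a\le\ell,\ K\le2\ell,\ h\ge\ell/4].$$

By (2.2), $Ee^a\le C$. Also by (2.2), the number of $J_i\le n^{1/2}$ exceeds $0.6\ell$ with probability $O(n^{-c})$. The Bernoulli representation gives a bound of the same form for the event $K\notin[0.9\ell,2\ell]$. Hence

$$P(\mathcal G^c)=O(n^{-c}).\tag{3.5}$$

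On $\mathcal G$ define

$$\Lambda=\kappa^h\prod_{5\le J_i\le n^{1/2}}\mu_{J_i}.$$

By (2.8), $\int x^4d\Lambda\le C\ell^4$. Expand $x^k\cdot\Lambda$ binomially over the two displayed factors, and use (2.5) together with

$$x^s\cdot\kappa^h=h(h+2)\cdots(h+2s-2)\,\kappa^{h+2s}.$$

This gives

$$\|\partial^i(x^k\cdot\Lambda)\|\le C\ell^{k-i/2}\qquad(0\le i,k\le3).\tag{3.6}$$

**LEMMA 3.4.** *Uniformly on $\mathcal G$, $\ \int(1+x)^2d|\xi-\Lambda|=O(n^{-1/17})$.*

**PROOF.** By (2.7), $\|\Pi_1-\kappa\Lambda\|\le2\ell n^{-1/2}$. With (3.2) and (3.3), this gives $\|\kappa^2(\xi-\Lambda)\|\le C\ell n^{-1/2}$.

Let $u_t$ be the uniform law on $[0,t]$, and take $t=n^{-1/4}$. Since $u_t=(u_t+2\partial u_t)\kappa^2$ and $\|\partial u_t\|=2/t$,

$$\|u_t(\xi-\Lambda)\|\le C\ell n^{-1/4}.\tag{3.7}$$

The density of $\Lambda$ is at most $1/2$, so for all $x$,

$$\xi[x,x+t]\le(u_t\xi)[x,x+2t]\le q:=C\ell n^{-1/4}.$$

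It remains to remove $u_t$ from (3.7). The variable $X^\circ$ is a convex function of $(D_i^\circ)$, and this vector has a log-concave density. Marginals of log-concave functions are log-concave (Prékopa, 1973), so the distribution function $F$ of $\xi$ is log-concave. As there are at least two long segments, $F(0)=0<F(x)$ for $x>0$. Therefore $F$ has a density $f$, with $f/F$ nonincreasing on $(0,\infty)$.

For $0\le s\le t$ and $x+s>0$, it follows that

$$f(x+s)-f(x)\le f(x+s)\frac{F(x+s)-F(x)}{F(x+s)}\le f(x+s)\Big(\frac q{F(x+s)}\Big)^{1/2}.$$

Integration gives $\|(\delta_s-1)\xi\|\le4q^{1/2}$, and hence $\|(u_t-1)\xi\|\le4q^{1/2}$. Also $\|(u_t-1)\Lambda\|\le t$. By (3.7), then,

$$\|\xi-\Lambda\|\le C\ell^{1/2}n^{-1/8}.$$

Both measures have fourth moment $O(\ell^4)$, so the Cauchy–Schwarz inequality completes the proof. □

These lemmas lead to the main theorem.

**THEOREM 3.1.** *Let $X_n$ be computed from a Uniform $(0,1)$ sample of size $n$, and let $\zeta_n$ be the $N(\log n,3\log n)$ law. As $n\to\infty$, in total variation norm,*

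$$\mathcal L(X_n)=\rho\beta_n-\frac{(\log n)^2}{2n}\,\partial^2\zeta_n+o\Big(\frac{\log n}n\Big).\tag{3.8}$$

*Consequently, with the supremum taken over Borel sets,*

$$\sup_B|P[X_n\in B]-(\rho\beta_n)(B)|\sim\frac{\log n}{3n\sqrt{2\pi e}}.\tag{3.9}$$

**PROOF.** For $a\le n/2$, relations (3.1), (3.2) and (2.6) give

$$\mathcal L(X_n\mid J)-\eta\prod_i\mu_{J_i}=T\xi,\qquad T:=(W-\omega\Pi_0)-\eta\Pi_0(A-\kappa).\tag{3.10}$$

Because $\eta$ contains a factor $\kappa$, Lemma 3.2 and (3.3) imply

$$\|T\delta_x\|\le C(1+a)^2(1+x)^2/n.\tag{3.11}$$

So the left side of (3.10) has norm at most $C(1+a)^2K^2/n$. This bound also holds when $a>n/2$, since the norm never exceeds 4. By (3.5) and Hölder's inequality, $\mathcal G^c$ contributes $o(1/n)$ to the expectation of the left side.

On $\mathcal G$, Lemma 3.4 and (3.11) give $T\xi=T\Lambda+o(1/n)$. By Lemma 3.2, (3.4) and (3.6),

$$(W-\omega\Pi_0)\Lambda=O\big((1+a)^2\ell^{1/2}/n\big),\qquad(A-\kappa)\Lambda=\frac{\partial^2(x^2\cdot\Lambda)}{2n}+O(\ell^{1/2}/n).$$

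Put $\nu=\partial^2(x^2\cdot\Lambda)$. For $y\ge0$,

$$\|(\delta_y-1)\nu\|\le(2y\|\nu\|\,\|\partial\nu\|)^{1/2}\le Cy^{1/2}\ell^{3/4}.$$

The measure $\eta\Pi_0$ has total mass 1, and $\int y^{1/2}d|\eta\Pi_0|\le C(1+a)$. Thus $\eta\Pi_0\nu=\nu+O((1+a)\ell^{3/4})$. Take expectations in (3.10) and apply Lemma 3.1. With $\bar\Lambda=E[\Lambda;\mathcal G]$ and $\Omega=\ell^{-2}x^2\cdot\bar\Lambda$, we obtain

$$\mathcal L(X_n)=\rho\beta_n-\frac{\ell^2}{2n}\partial^2\Omega+O(\ell^{3/4}/n).\tag{3.12}$$

We next show that $\|\Omega-\zeta_n\|\to0$. Replacing the factors of $\Lambda$ one at a time, and using (2.4), (2.5) and (2.9), we find on $\mathcal G$ that

$$\|\Lambda-\kappa^{K-1}\|\le C\ell^{-1/2}\Big(a+\sum_iJ_i^{-1/2}\Big).$$

The expression in parentheses has bounded mean by (2.2), so $\|\bar\Lambda-\beta_n\|\to0$.

The law $\beta_n$ is that of a sum of independent variables with total mean $\ell+O(1)$, total variance $3\ell+O(1)$, and third moments summing to $O(\ell)$. By Lyapunov's theorem, the image of $\bar\Lambda$ under $x\mapsto(x-\ell)/(3\ell)^{1/2}$ converges weakly to $N(0,1)$. By (3.6), the densities of these images have uniformly bounded variation. Being tight, they are relatively compact in $L_1$, and so $\|\bar\Lambda-\zeta_n\|\to0$. Under $\bar\Lambda$, the ratio $x/\ell$ tends to 1 in measure and has bounded fourth moment. Hence $\|\Omega-\bar\Lambda\|\to0$ as well.

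For any measure $\nu$ and $t>0$, we have $(\delta_t-1)^2\nu=t^2u_t^2\,\partial^2\nu$, and therefore

$$\|\partial^2\nu\|\le4t^{-2}\|\nu\|+t\|\partial^3\nu\|.$$

Apply this to $\nu=\Omega-\zeta_n$, for which $\|\partial^3\nu\|\le C\ell^{-3/2}$ by (3.6). Taking $t$ to be an arbitrarily small multiple of $\ell^{1/2}$ gives $\partial^2\Omega=\partial^2\zeta_n+o(1/\ell)$. Now (3.8) follows from (3.12).

Finally, $\|\partial^2\zeta_n\|=4(2\pi e)^{-1/2}/(3\ell)$. Since $\mathcal L(X_n)-\rho\beta_n$ has total mass zero, the supremum in (3.9) is half its norm. This proves (3.9). □

## 4. The error of the normal approximation

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $\sigma=(3\log n)^{1/2}$ and

$$\Psi(x)=-\tfrac56\phi''(x)-\int_0^\infty\phi'(x-y)\log y\,dy.$$

**THEOREM 4.1.** *For a Uniform $(0,1)$ sample, uniformly in $x$ as $n\to\infty$,*

$$P[X_n\le\log n+\log\sigma+\sigma x]=\Phi(x)+\frac{\Psi(x)}\sigma+O\Big(\frac{\log\log n}{\log n}\Big).\tag{4.1}$$

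**PROOF.** By Theorem 3.1 we may replace $\mathcal L(X_n)$ by $\rho\beta_n$. Write $\hat\nu(t)=\int e^{itx}d\nu$, $s=-it$ and $\theta=\hat\kappa(t)=(1+2s)^{-1/2}$. Let $\gamma$ be Euler's constant.

The integral formula for the modified Bessel function $\mathsf K_j$ gives

$$\hat\mu_j(t)=\frac{2j^je^{2js}}{\Gamma(j)}\Big(\frac s{1+s}\Big)^{j/2}\mathsf K_j\big(2j\sqrt{s(1+s)}\big).\tag{4.2}$$

Near $w=0$,

$$2\sqrt w\,\mathsf K_1(2\sqrt w)=1+w(\log w+2\gamma-1)+O(|w^2\log w|).$$

Put $r(t)=t^2\log(1/|t|)$. For small $t$ we obtain

$$\hat\mu_1-\theta=s(\log s+2\gamma+1)+O(r(t)).$$

The law $\mu_2$ has mean 2 and tail $O(x^{-2})$, so $\hat\mu_2-\theta=-s+O(r(t))$. For $j\ge3$, (2.9) and the finiteness of the second moments give

$$\hat\mu_j-\theta=-s/(j-1)+O(t^2j^{-1/2}).$$

Summation in (2.10) yields $\log\hat\rho=s(\log s+2\gamma-1)+O(r(t))$. Also

$$\log\hat\beta_n=\ell(\theta-1)-s(\gamma-1)+O(t^2+|t|/n).$$

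Hence, for small $t$,

$$\hat\rho\hat\beta_n=\exp\{\ell(\theta-1)+s(\log s+\gamma)+O(r(t)+|t|/n)\}.\tag{4.3}$$

For all $t$, the factor $\omega$ in $\rho$ and the inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ give

$$|\hat\rho\hat\beta_n|\le C(1+|t|)^{-1}\exp\{-c\ell\min(t^2,1)\}.\tag{4.4}$$

Put $t=u/\sigma$, $z=-iu$ and $p(z)=\log z+\gamma-\frac56z^2$. Since $\theta-1=-s+\frac32s^2-\frac52s^3+O(t^4)$, relation (4.3) gives, for $|u|\le\sigma^{1/4}$,

$$e^{s(\ell+\log\sigma)}\hat\rho\hat\beta_n=e^{-u^2/2}\Big\{1+\frac{zp(z)}\sigma+O\Big(\frac{\log\sigma}{\sigma^2}(|u|+u^6)\Big)\Big\}.$$

Subtract $e^{-u^2/2}$, divide by $z$, and invert the Fourier transform. By (4.4), the range $|u|>\sigma^{1/4}$ contributes $O(\exp(-c\sigma^{1/2}))$. We obtain (4.1) with

$$\frac1{2\pi}\int e^{-iux}p(-iu)e^{-u^2/2}du$$

in place of $\Psi(x)$. To see that the two functions agree, insert a factor $e^{-\delta y}$ in the integral defining $\Psi$, use

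$$\int_0^\infty e^{-(z+\delta)y}\log y\,dy=-\frac{\log(z+\delta)+\gamma}{z+\delta},$$

and let $\delta\downarrow0$ by dominated convergence. □

**COROLLARY 4.1.** *With $Z_n$ as in* (1.1), *the following hold.*

(i) $\displaystyle\sup_x|P[Z_n\le x]-\Phi(x)|=\frac{\log\log n+O(1)}{\sqrt{24\pi\log n}}.$

(ii) *For any real $c_n$ and positive $d_n$,*

$$\liminf_{n\to\infty}\ \sigma\sup_x|P[X_n\le c_n+d_nx]-\Phi(x)|>0.$$

*For $c_n=\log n+\log\sigma$ and $d_n=\sigma$, the supremum is $O(1/\sigma)$.*

(iii) *If $x_n\to\infty$ and $x_n^2-\log\log n\to\alpha\in[-\infty,\infty)$, then*

$$\frac{P[Z_n>x_n]}{1-\Phi(x_n)}\to1+(2\pi/3)^{1/2}e^{\alpha/2}.$$

**PROOF.** The Fourier formula shows that $\Psi$ is bounded. This gives the last assertion of (ii). Part (i) follows on replacing $x$ by $x-(\log\sigma)/\sigma$ in (4.1).

Splitting the integral in $\Psi$ at $y=x/2$ and integrating the upper part by parts shows that $x\Psi(x)\to-1$ as $x\to\infty$.

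Suppose the lower limit in (ii) were zero. By (4.1), along a subsequence, $c_n-\ell-\log\sigma$ and $d_n-\sigma$ would be bounded, and we may assume they converge. Expanding $\Phi$ would then give $\Psi(x)=(\alpha_0+\alpha_1x)\phi(x)$ for some constants $\alpha_0,\alpha_1$. This contradicts $x\Psi(x)\to-1$.

In (iii) we have $x_n=O((\log\log n)^{1/2})$, so (4.1) gives

$$P[Z_n>x_n]\sim1-\Phi(x_n)+(\sigma x_n)^{-1}.$$

Now use $1-\Phi(x)\sim\phi(x)/x$. □

## 5. Behnen's statistic for arbitrary sample sizes

Take independent samples of sizes $m,n\ge2$ from one continuous distribution, and put $N=m+n$ and $\lambda=m/N$. Let $I_k$ indicate that the $k$th smallest pooled observation belongs to the first sample. Let $g$ be the slope of the convex minorant of the points $(k/N,(I_1+\dots+I_k)/m)$, $0\le k\le N$, and define

$$X_{m,n}=(Nm/n)\,\|g-1\|_2^2.$$

Groeneboom and Pyke define their statistic $T_N$ on the grid $k/(N+1)$. This amounts to prefixing a zero to $(I_k)$, which multiplies $\|g\|_2^2$ by $1+1/N$. The two versions are therefore related by

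$$(Nm/n)T_N^2=(1+1/N)X_{m,n}+m/n.\tag{5.1}$$

In this section $J$ refers to a permutation of $N$ objects. Let $A_i$ be the corresponding block sums of $(I_k)$, and put $w=\lambda(1-\lambda)$. By Lemma 2.1, $X_{m,n}=_L|\mathbf x|^2$, where $|\cdot|$ is the Euclidean norm and

$$x_i=(A_i-\lambda J_i)/(wJ_i)^{1/2}.$$

This law is symmetric in $m$ and $n$, so we assume $m\le n$. All bounds below are uniform in $\lambda\le1/2$.

Let $B_j$ be Binomial$(j,\lambda)$, and let $\varphi_j(t)$ be the characteristic function of $(B_j-\lambda j)^2/(wj)$. By the nonuniform Berry–Esseen inequality (Petrov, 1975, Chapter V), the distribution function of the standardized $B_j$ differs from $\Phi$ at $x$ by at most $C(wj)^{-1/2}(1+|x|)^{-3}$. Integration by parts gives, with $\theta=(1-2it)^{-1/2}$,

$$|\varphi_j(t)-\theta|\le C|t|(\lambda j)^{-1/2}.\tag{5.2}$$

Let $\psi_k=E\prod_i\varphi_{J_i}$, computed for a permutation of $k$ objects with $\lambda$ held fixed. Choose a small absolute constant $t_0>0$ such that $3/4\le\operatorname{Re}\theta\le1-t^2$ for $|t|\le t_0$. The next three lemmas concern $0<|t|\le t_0$.

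**LEMMA 5.1.** $\ |\psi_N-\theta\,Ee^{itX_{m,n}}|\le C|t|^{1/2}m^{-1/8}\log m$.

**PROOF.** Take $B_N$ independent of $(I_k)$ and $J$. Change $|B_N-m|$ randomly chosen zeros or ones, as appropriate, so that the sequence has $B_N$ ones. The new sequence is i.i.d. Bernoulli$(\lambda)$. If $\mathbf y$ is its vector of standardized block sums, then $Ee^{it|\mathbf y|^2}=\psi_N$.

Define $\mathbf e$ by

$$\mathbf y=\mathbf x+U\mathbf u+\mathbf e,\qquad U=(B_N-m)/(wN)^{1/2},\quad u_i=(J_i/N)^{1/2}.$$

The unit vector $\mathbf u$ is orthogonal to $\mathbf x$. So $|\mathbf x+U\mathbf u|^2=|\mathbf x|^2+U^2$, which has characteristic function $\varphi_N\,Ee^{itX_{m,n}}$.

A binomial or hypergeometric variable with mean $p$ has mean absolute deviation at most $\min(p^{1/2},2p)$. Given $B_N$ and $J$, the changed positions form a uniform random subset, so the number of changes in each block is hypergeometric. Since $E|B_N-m|\le(wN)^{1/2}$,

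$$E(|e_i|\mid J)\le\min\{(wN)^{-1/4},2(J_i/N)^{1/2}\}.$$

Likewise $E(|x_i|+|y_i|\mid J)\le C\min\{1,(\lambda J_i)^{1/2}\}$. Summing over $i$ and using $EQ_j=1/j$ gives

$$E|\mathbf e|\le Cm^{-1/4}\log m,\qquad E(|\mathbf x|+|\mathbf y|+|U|)\le C\log m.$$

Now

$$\big|e^{it|\mathbf y|^2}-e^{it|\mathbf x+U\mathbf u|^2}\big|\le2\{|t|\,|\mathbf e|\,(|\mathbf x|+|\mathbf y|+|U|)\}^{1/2}.$$

Apply the Cauchy–Schwarz inequality, and then (5.2) with $j=N$. □

**LEMMA 5.2.** *With $\Delta=\sum_{j\ge1}(\varphi_j-\theta)/j$, we have $\psi_N=\theta\hat\beta_Ne^\Delta+O(|t|m^{-1/2})$.*

**PROOF.** Differentiating (2.3) gives $k\psi_k=\sum_{j=1}^k\varphi_j\psi_{k-j}$. Put $s_k=\psi_0+\dots+\psi_{k-1}$. Since $|\psi_j|\le1$, (5.2) yields

$$\psi_k=\theta s_k/k+r_k,\qquad|r_k|\le C|t|(\lambda k)^{-1/2}.\tag{5.3}$$

Let $p_k=\prod_{1\le j<k}(1+\theta/j)$. Then $|p_k|$ is of exact order $k^{\operatorname{Re}\theta}$, and $p_N=N\hat\beta_N$. By (5.3),

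$$s_{k+1}/p_{k+1}-s_k/p_k=r_k/p_{k+1}.$$

As $\operatorname{Re}\theta\ge3/4$, these increments are summable. So $s_k/p_k$ has a limit $L$, and summing over $k\ge N$ gives $s_N=Lp_N+O(|t|Nm^{-1/2})$.

To identify $L$, compare the series

$$\sum_{k\ge0} s_{k+1}z^k=(1-z)^{-1-\theta}\exp\sum_j\frac{(\varphi_j-\theta)z^j}j,\qquad\sum_{k\ge0} p_{k+1}z^k=(1-z)^{-1-\theta}.$$

Since $s_k-Lp_k=o(k^{\operatorname{Re}\theta})$, the first series minus $L$ times the second is $o((1-z)^{-1-\operatorname{Re}\theta})$ as $z\uparrow1$. Hence $L=e^\Delta$, and (5.3) with $k=N$ finishes the proof. □

**LEMMA 5.3.** $\ \hat\beta_Ne^\Delta=\exp\{(\theta-1)\log m+it\log\min(\lambda^{-1},|t|^{-1})+O(|t|)\}$.

**PROOF.** We have $\log\hat\beta_N=(\theta-1)\log N+O(|t|)$. By (5.2), the terms of $\Delta$ with $j>1/\lambda$ sum to $O(|t|)$. The exponent is therefore

$$(\theta-1)\log m+\sum_{j\le1/\lambda}(\varphi_j-1)/j+O(|t|).$$

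Let $p=\lambda j\le1$. The events $B_j=0$ and $B_j\ge2$ contribute $O(|t|p)$ to $\varphi_j-1$, the latter because $EB_j(B_j-1)\le p^2$. The event $B_j=1$ has probability $p+O(p^2)$, and on it $(B_j-p)^2/(wj)=1/p+O(1)$. Thus $\varphi_j-1=p(e^{it/p}-1)+O(|t|p)$, and the sum in the exponent equals

$$\lambda\sum_{j\le1/\lambda}(e^{it/(\lambda j)}-1)+O(|t|).$$

The terms with $j\le|t|/\lambda$ contribute $O(|t|)$. Each remaining term is $it/j+O(t^2/(\lambda j^2))$, and these errors sum to $O(|t|)$. Finally, the sum of $1/j$ over $|t|/\lambda<j\le1/\lambda$ is $\log\min(\lambda^{-1},|t|^{-1})+O(1)$. □

**THEOREM 5.1.** *Let the two samples be independent, with the same continuous distribution. Put $M=\min(m,n)$, $\sigma_M=(3\log M)^{1/2}$ and $\tau=\min(N/M,\sigma_M)$. There is an absolute constant $C$ such that, for all $m,n\ge2$,*

$$\sup_x\big|P[X_{m,n}\le\log M+\log\tau+\sigma_Mx]-\Phi(x)\big|\le C(\log M)^{-1/2}.$$

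**PROOF.** Assume $M=m$, and put $t=u/\sigma_M$. By Lemmas 5.1–5.3, for $0<|u|\le t_0\sigma_M$, the characteristic function of the standardized statistic is

$$e^{H(u)}+O(|t|^{1/2}m^{-1/8}\log m),$$

where

$$\operatorname{Re}H(u)\le-u^2/3+C,\qquad|H(u)+u^2/2|\le C\sigma_M^{-1}|u|\big(1+u^2+\big|\log|u|\big|\big).$$

Here we used $|\log\min(\lambda^{-1},\sigma_M/|u|)-\log\tau|\le|\log|u||$. It follows that

$$|e^{H(u)}-e^{-u^2/2}|\le C|H(u)+u^2/2|\,e^{-u^2/3}.$$

Esseen's smoothing inequality (Petrov, 1975, Chapter V) now bounds the supremum by

$$C\int_{|u|\le t_0\sigma_M}\frac{|e^{H(u)}-e^{-u^2/2}|}{|u|}\,du+Cm^{-1/8}\log m+\frac C{\sigma_M}\le\frac C{\sigma_M}.\qquad\square$$

In particular, $(X_{m,n}-\log M)/\sigma_M\to_LN(0,1)$ whenever $M\to\infty$. With this centering, the largest error in the distribution function is

$$\frac{\log\tau+O(1)}{(6\pi\log M)^{1/2}}.$$

When $m/n$ is bounded away from $0$ and $\infty$, relation (5.1) recovers Theorem 5.1 of Groeneboom and Pyke, now with the rate $O((\log N)^{-1/2})$.

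## 6. Concluding remarks

The approximation $\rho\beta_n$ has an explicit Fourier transform, given by (2.10) and (4.2), and its factor $\hat\rho$ is the same for all sample sizes.

No other finite signed measure on $[0,\infty)$ can replace $\rho$ and retain an error of $O((\log n)/n)$. Indeed, the Laplace transform of $\beta_n$ at a fixed $s>0$ is of order $n^{\theta-1}$, where $\theta=(1+2s)^{-1/2}>0$. This dominates $(\log n)/n$, so two such measures must have the same Laplace transform.

The centerings in Theorems 4.1 and 5.1 agree in form once $N/M\ge\sigma_M$. In the 2-sample problem, the contribution of a segment containing a single observation from the smaller sample is at most of order $N/M$. The term $\log\tau$ records how much of the heavy tail of $\mu_1$ survives this truncation.

All results here concern the quadratic statistics under the null hypothesis. We have not obtained rates for the general functionals of Mukherjee and Sen (2019) and Groeneboom (2021), nor evaluated the constant in Theorem 5.1.
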